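# On Stable Feature Learning in Selective State Space Models at Any Ratio of Width to State Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how to scale the S6 layer of Mamba when its width $N_u$ and state size $N_x$ grow at arbitrary relative rates. The existing rule, $\mu$P-SSM, was derived for one SGD step in an iterated limit and was conjectured to hold in the proportional limit. We show that it is unstable once the inputs of the layer are trained. In fact, with zero biases and Gaussian projections, no choice of row variances and learning rates gives outputs of order one both before and after a step. We then give a rule with nonzero biases. Under it, training converges to an explicit limit for any fixed depth, sequence length and number of steps, with error $\min(N_u,N_x)^{-1/2+o(1)}$. We prove that its learning rate exponents are necessary, and that it yields feature learning in every block of a deep Mamba network.

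## 1 Introduction

Selective state space models (SSMs) such as Mamba (Gu and Dao, 2023) have two size parameters: the number of channels $N_u$ and the state size $N_x$. Enlarging such a model requires a rule for changing the initialization and learning rates with both. For standard architectures, the rule is the Maximal Update Parameterization, $\mu$P (Yang and Hu, 2021). It is backed by the Tensor Programs master theorem, which gives the limit of training over any fixed number of steps.

Vankadara et al. (2024) observed that the state coordinates of an SSM are not identically distributed, so this theorem does not apply. They proposed a new rule, $\mu$P-SSM. Their derivation treats the first token and the first SGD step, as $N_u\to\infty$ and then $N_x\to\infty$. Later tokens and steps are handled by assuming that terms do not cancel. They conjecture the same conclusions in the proportional limit, and ask for an extension of Tensor Programs that covers it. This leaves the following question.

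*Which scaling makes the training of Mamba converge to a feature learning limit, however $N_u$ and $N_x$ grow?*

**Contributions.**

- We prove that $\mu$P-SSM fails at every ratio of $N_u$ to $N_x$, and that changing variances and learning rates cannot repair it (Theorem 2.2).
- We give a corrected rule and prove a quantitative limit theorem for the training of deep networks. It covers both discretizations, SGD and Adam, and all pairs $(N_u,N_x)$ (Theorem 3.2).
- We prove that the exponents of this rule are forced (Theorem 3.3).
- We prove non-vanishing updates in every block of a gated residual Mamba network, for generic data and small width-independent constants (Theorem 4.1). We also obtain learning rate transfer (Corollary 4.2).

## 2 On the instability of centered initializations

### 2.1 Feature learning in the S6 layer

Write $n=N_u$ and $N=N_x$. Channels are indexed by $i\le n$, state coordinates (*modes*) by $m\le N$, and positions by $l\le L$. Products and functions of mode-indexed vectors are taken entrywise. The S6 layer maps $u_1,\dots,u_L\in\mathbb R^n$ to $y_1,\dots,y_L\in\mathbb R^n$ by

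$$B_l=W_Bu_l+b_B,\qquad C_l=W_Cu_l+b_C,\qquad \tau_l^{(i)}=\operatorname{softplus}(\tau_0^{(i)}+W_\tau u_l+b_\tau),$$

$$x_l^{(i)}=e^{-\tau_l^{(i)}\lambda^{(i)}}x_{l-1}^{(i)}+F(\tau_l^{(i)},\lambda^{(i)})\,B_l\,u_l^{(i)},\qquad y_l^{(i)}=\langle C_l,x_l^{(i)}\rangle. \tag{1}$$

Here $x_0^{(i)}=0$ and $\lambda^{(i)}=\exp(a^{(i)})$. Zero-order hold (ZOH) uses $F(\tau,\lambda)=(1-e^{-\tau\lambda})/\lambda$, and Euler discretization uses $F(\tau,\lambda)=\tau$. The trainable log-rates start at $a_m^{(i)}=a^0_m$, where $a^0$ is any fixed real sequence. The HiPPO-based choice is $a^0_m=\log m$. All results hold for both discretizations.

We write $X=\Omega_P(b)$ if for every $\delta>0$ there is $c>0$ with $\Pr(|X|\ge cb)\ge1-\delta$ for large $n$. The symbol $\Theta_P$ means both $O_P$ and $\Omega_P$. Let $\operatorname{rms}$ denote the root mean square of the entries of an array. The next definition follows Vankadara et al. (2024).

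**Definition 2.1 (Feature learning).** A sequence of features $X_{1:L}$ is *stable at initialization*, and has *non-trivial updates* at step $t$, if respectively

$$\operatorname{rms}(X_l)=\Theta_P(1)\ \text{ at step } 0 \text{ for some } l, \tag{INIT}$$

$$\operatorname{rms}(\Delta X_l)=\Theta_P(1)\ \text{ for some } l. \tag{$\Delta$}$$

Here $\Delta X_l$ is the change from step $0$ to step $t$. The *effect* of an S6 parameter tensor is the change in $y$ when that tensor alone is reset to its initial value. The tensor is *effective* if its effect has rms $\Theta_P(1)$.

### 2.2 No choice of variances and learning rates is stable

**The test network.** A scaling rule must work whenever the surrounding layers follow $\mu$P, so a single network can refute it. Feed an embedding $u\sim\mathcal N(0,I_n)$ at all $L$ positions into one S6 layer, and output $f=\langle v,y_L\rangle/n$. Train $u$ and $v$ with the $\mu$P rate $\eta n$, where $\eta>0$ is fixed, on the loss $\mathcal L=f$. Freeze the step size at a common value $\tau>0$, as in the backward analysis of Vankadara et al. (2024, Appendix C.2).

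**Theorem 2.2 (Centered initializations explode after one step).** *In the test network let $v\sim\mathcal N(0,I_n)$ and $b_B=b_C=0$ initially. Let the rows of $W_B,W_C$ be independent, with laws $\mathcal N(0,\sigma_{B,m}^2I_n)$ and $\mathcal N(0,\sigma_{C,m}^2I_n)$. Let $N$ depend arbitrarily on $n$. Let the variances and the nonnegative learning rates of $W_B,W_C,b_B,b_C,a$ depend arbitrarily on $n$ and on the mode.*

*If $y$ satisfies* (INIT), *then after one SGD step*

$$\operatorname{rms}(\Delta u)=\Theta_P(1),\qquad\text{but}\qquad \operatorname{rms}(\Delta y_l)=\Omega_P(\sqrt n)\quad\text{for every } l.$$

This applies to both versions of $\mu$P-SSM. Since $f\to0$ at initialization, it also holds for any loss that is affine with nonzero slope near $0$, such as the hinge loss.

*Proof sketch.* The update $\Delta u$ has the right size, but it contains a multiple of $W_B^\top C$, up to mode weights. Hence $W_B\Delta u$ is much larger than it would be for a vector independent of $W_B$. The derivation of $\mu$P-SSM treats $\Delta u$ like $u$ and so misses this term. To exclude cancellation for all learning rates, we write the new output as a polynomial in Gaussian variables and isolate a coefficient whose main terms share one sign. See Appendix C.1.

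## 3 Identifying the stable scaling

### 3.1 Networks and scaling rules

Theorem 2.2 suggests that the initial size of $B_l$ and $C_l$ should come from the biases, with $W_B$ and $W_C$ scaled as readout layers. Fix a *profile* $p\in\ell^2$ with $p_m\ge0$ and $p_1>0$, and set

$$\rho_N=\Big(\sum_{m>N}p_m^2\Big)^{1/2}.$$

The default is $p_m=1/m$, for which $\rho_N\le N^{-1/2}$. Table 1 gives the rule.

| | $\mu$P-SSM (ZOH; Euler where different) | This paper |
|---|---|---|
| initial $b_B[m]$ | $0$ | $s_B\,p_m\sqrt N$ |
| initial $b_C[m]$ | $0$ | $s_C\,p_m/\sqrt N$ |
| $\sigma_{B,m}$ | $\sqrt{N/n}$; $\ 1/\sqrt n$ | $r_B\,p_m\sqrt N/n$ |
| $\sigma_{C,m}$ | $1/\sqrt{Nn}$ | $r_C\,p_m/(\sqrt N\,n)$ |
| $\eta_a$ | $n$; $\ \sqrt N\,n$ | $n$ |
| $\eta_B$ | $N/\sqrt n$; $\ \sqrt{N/n}$ | $N/n$ |
| $\eta_C$ | $1/(N\sqrt n)$ | $1/(Nn)$ |
| $\eta_{b_B},\ \eta_{b_C}$ | not specified | $N,\ 1/N$ |

Table 1: Initialization and SGD learning rates. The rate of each tensor $\theta$ is further multiplied by $\eta c_\theta$. We call the nonnegative numbers $s_B,s_C,r_B,r_C,c_\theta$ *multipliers*.

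Call a smooth map *tame* if it and each of its derivatives grow at most polynomially.

**Assumption 3.1.** *The network and its loss form a fixed finite computation built from S6 layers, tame coordinatewise maps, averages over channels, and products with $n\times n$ matrices. An S6 layer is used only through its output $y$. Tensors are initialized independently, and those not listed in Table 1 follow $\mu$P:*

- *matrices have i.i.d. $\mathcal N(0,1/n)$ entries and rate $\eta c_\theta$;*
- *vectors have i.i.d. entries from a fixed law with all moments finite, and rate $\eta c_\theta n$;*
- *scalars have fixed initial values and rate $\eta c_\theta$.*

*The vectors include $\tau_0$ and $w_\tau=nW_\tau$. Initially $w_\tau$ is centered and $b_\tau=0$.*

This covers embeddings, readouts, causal convolutions, SiLU gates, residual connections, RMSNorm with a positive stabilizer, and the square and cross-entropy losses.

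**Normalized coordinates.** Divide $B_l,b_B,x_l^{(i)}$ by $\sqrt N$, and multiply $C_l,b_C$ by $\sqrt N$. Put $w_B=nW_B/\sqrt N$ and $w_C=n\sqrt N\,W_C$. Then (1) is unchanged, and

$$B_l=b_B+\frac1n\sum_i w_B^{(i)}u_l^{(i)},\qquad C_l=b_C+\frac1n\sum_i w_C^{(i)}u_l^{(i)}, \tag{2}$$

where $w^{(i)}$ denotes a column. The rates become $\eta c_\theta n$ for $w_B,w_C,a$ and $\eta c_\theta$ for $b_B,b_C$. We regard mode-indexed vectors as elements of $\ell^2$ by padding with zeros, and we store $a^{(i)}-a^0$ in place of $a^{(i)}$.

### 3.2 Forward and backward signals throughout training

A *signal* $X=(X_i)_{i\le n}$ is any of the following, in normalized coordinates and indexed by channel: an activation, $n$ times its loss gradient, or a parameter other than an $n\times n$ matrix. Quantities shared by all channels, such as $B_l$, $C_l$ and the loss, count as signals that are constant in $i$. Their gradients carry no factor $n$.

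**Theorem 3.2 (Joint limit of training).** *Under Assumption 3.1 and Table 1, fix $\eta$ and the multipliers. Train for a fixed number of steps on fixed batches, using SGD or Adam as specified in Appendix B. Every signal $X$, at every step, has the following properties.*

1. *For every $k\ge1$, $\ \sup_{n,N,i}\mathbb E\|X_i\|^k<\infty$.*
2. *There is a random variable $Z^X$, defined in Appendix B, whose law depends on neither $n$ nor $N$. The network can be coupled with i.i.d. copies $Z_i^X$, jointly over all signals, so that for every $\delta\in(0,1)$ and all $n,N\ge1$,*

$$\Big(\mathbb E\,\frac1n\sum_i\|X_i-Z_i^X\|^2\Big)^{1/2}\le C_\delta\,\big(n^{-1/2}+\rho_N\big)^{1-\delta}. \tag{3}$$

*The constant $C_\delta$ does not depend on $n$ or $N$. The limits of $B_l$, $C_l$ and the loss are deterministic.*

Thus the proportional limit, both iterated limits and all other joint limits agree. A fixed state size is covered by taking $p_m=0$ for $m>N$.

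The rate is optimal up to $\delta$. A Gaussian readout fluctuates at order $n^{-1/2}$. Under Euler discretization, the limiting initial state has norm of order $\rho_N$ on the modes $m>N$.

*Proof sketch.* We treat the whole state of a channel as one coordinate with values in $\ell^2$. The modes then need not be identically distributed, and $N$ enters only as a truncation of the initial data. We prove a master theorem for Hilbert-valued programs that is stable under this truncation. See Appendix C.2.

### 3.3 Uniqueness of the exponents

We now let the multipliers vary with $n$, which produces every scaling of the entries of Table 1 with the given profile.

**Theorem 3.3 (The exponents are forced).** *Let $N$ and the multipliers in Table 1 depend arbitrarily on $n$.*

1. *Take the test network with $L\ge2$, $\eta=1$ and $v=0$ initially. Suppose $x$ and $y$ satisfy* (INIT). *Suppose that after two SGD steps $\operatorname{rms}(u)$, $\operatorname{rms}(y_L)$ and $n^{-1}\sum_i\|\Delta a^{(i)}\|^2$ are $O_P(1)$. Then $s_B,s_C=\Theta(1)$, and all other multipliers in Table 1 are $O(1)$.*
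2. *In any network satisfying Assumption 3.1 with bounded multipliers, the effect of a tensor $\theta$ at any fixed step has rms $O_P(c_\theta)$.*

Stability and effective learning together therefore force $c_\theta=\Theta(1)$. The ZOH learning rates of $\mu$P-SSM correspond to $c_B=c_C=\sqrt n$. The proof, in Appendix C.3, shows that they give $\operatorname{rms}(y_L)=\Omega_P(n)$ at the second step even with the repaired initialization.

> **Conditions for stable and effective SGD training of an S6 layer.** Relative to the profile $p$, the biases $b_B$ and $b_C$ start at scales $\Theta(\sqrt{N_x})$ and $\Theta(1/\sqrt{N_x})$, and
>
> $$\sigma_B\in O\Big(\frac{\sqrt{N_x}}{N_u}\Big),\quad \sigma_C\in O\Big(\frac1{\sqrt{N_x}N_u}\Big),\quad \eta_a\in\Theta(N_u),\quad \eta_B\in\Theta\Big(\frac{N_x}{N_u}\Big),\quad \eta_C\in\Theta\Big(\frac1{N_xN_u}\Big).$$

## 4 The scaling implies feature learning in deep Mamba

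**Non-trivial updates.** By Theorem 3.2, each rms in Definition 2.1 converges to a constant. We show that these constants are positive for a residual Mamba network of any depth $M$. Let $h_l^0$ be the embedding of the token at position $l$. Block $k$ has its own parameters and computes

$$\tilde h_l=\operatorname{RMSNorm}(h^{k-1}_l),\qquad u_l=\operatorname{SiLU}\Big(\sum_{j=0}^{J}\omega_j\odot W_{\rm in}\tilde h_{l-j}\Big),\qquad y=\operatorname{S6}(u),$$

$$z^k_l=(y_l+u_l)\odot\operatorname{SiLU}(W_{\rm g}\tilde h_l),\qquad h_l^k=h_l^{k-1}+\varepsilon W^k_{\rm out}z^k_l.$$

The embeddings and the vectors $\omega_j$ are standard Gaussian, and $\tilde h_l=0$ for $l\le0$. The outputs are $f_l=\langle v,h_l^M\rangle/n$.

We train all tensors by gradient descent on a fixed batch that contains a sequence of length at least two. The loss is a tame function of the outputs, with gradient $\chi$ at $f=0$. For the square loss, $\chi$ is minus the vector of labels.

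**Theorem 4.1 (Feature learning in every block).** *Fix $s_B,s_C>0$, $r_B,r_C\ge0$ and $T$. Choose, in this order and independently of $n$ and $N$: almost any $\chi$, any sufficiently small $\varepsilon>0$, almost any positive multipliers $(c_\theta)$, and any sufficiently small $\eta>0$. Let $n\to\infty$, with $N$ fixed or tending to infinity at any rate. Then in every block:*

- *(a) If $v$ starts standard Gaussian, then $u,x,y,h^k$ satisfy* (INIT), *and satisfy* $(\Delta)$ *at every step $1\le t\le T$.*
- *(b) If $v$ starts at zero, the same holds for $2\le t\le T$, and at these steps each of $a,W_B,W_C,b_B,b_C$ is effective.*

The proof is in Appendix C.4.

**Hyperparameter transfer.** In the setting of Theorem 3.2, let $\mathcal L_{n,N}(\eta)$ be the final loss and $\mathcal L_\infty(\eta)$ its limit.

**Corollary 4.2 (Learning rate transfer).** *On every compact interval of learning rates, $\sup_\eta|\mathcal L_{n,N}(\eta)-\mathcal L_\infty(\eta)|\to0$ in probability as $n,N\to\infty$. Hence a rate that is optimal in this interval for one model has vanishing excess loss for another, as both grow.*

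## 5 Related work

**Scaling of recurrent models.** The closest work is Vankadara et al. (2024). We keep their layer and their notion of feature learning, and our $N_x$-exponents and $\eta_a$ agree with their ZOH rule. Seo et al. (2026) report that $\mu$P-SSM fails coordinate checks and learning rate transfer for hybrid models trained with AdamW at fixed state size. Liu and Gu (2026) derive rules for Gated Delta Networks from coordinate-size estimates. We know of no earlier limit theorem for multi-step feature learning in deep S6 networks with growing state.

**Signal propagation.** The mechanism behind Theorem 2.2 is related to the reason that $\mu$P shrinks readout weights (Yang and Hu, 2021) and attention logits (Yang et al., 2022; Bordelon et al., 2024). Biases in $B$ and $C$ have been proposed on other grounds, in Block-Biased Mamba (Yu and Erichson, 2025) and Mamba-3 (Lahoti et al., 2026).

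**Tensor Programs.** Our proof of Theorem 3.2 adapts known techniques. The pairwise operation, the operator form of the limit and the treatment of Adam follow Yang and Littwin (2023), who also give rates for real-valued programs. The induction on derivative moments is that of Golikov and Yang (2022); see also Chen and Lam (2021). Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011).

Quantitative couplings appear in Reeves (2025), Agazzi et al. (2026) and Mosig García (2026). The last treats training in the kernel regime under a non-degeneracy assumption. Wen et al. (2026) prove a central limit theorem for a class of programs. The S6 layer additionally requires infinite-dimensional coordinates and an error bound that is uniform in the state size.

## 6 Discussion

The proportional-limit conjecture for $\mu$P-SSM is false when the inputs of the layer learn features. With nonzero biases and readout scaling of $W_B$ and $W_C$, training has a single limit for all relative growth rates. The limiting layer starts time-invariant, and its dependence on the input through $B_l$ and $C_l$ is learned.

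Our constants depend on the depth, sequence length and number of steps. Theorem 4.1 needs small $\varepsilon$ and $\eta$, whereas Theorem 3.2 does not. The instability, uniqueness and non-vanishing results are proved for SGD only. Theorem 2.2 is asymptotic, and its constant depends on $\tau$ and $\eta$, so it does not contradict stable behavior observed at moderate widths. We report no experiments.

## A Background

**Theorem A.1 (Carbery and Wright, 2001).** *There is an absolute constant $C$ such that every nonzero polynomial $\Phi$ of degree at most $d$ in a standard Gaussian vector satisfies*

$$\Pr(|\Phi|\le t\|\Phi\|_{L^2})\le Cd\,t^{1/d}\qquad(t>0).$$

With Markov's inequality, this gives $\Phi=\Theta_P(\|\Phi\|_{L^2})$ at bounded degree, uniformly in the dimension.

**Lemma A.2 (Gaussian conditioning; Bolthausen, 2014; Bayati and Montanari, 2011).** *Let independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries be observed through successive products with vectors, on either side. Suppose each vector is a function of earlier observations and independent randomness. For one matrix $W$, let $\Pi_Q$ and $\Pi_P$ project onto the spans of the vectors multiplied so far by $W$ and by $W^\top$. Given the observations and that randomness, $\Pi_P^\perp W\Pi_Q^\perp$ has the law of $\Pi_P^\perp\widetilde W\Pi_Q^\perp$, where $\widetilde W$ is an independent copy.*

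We also use two standard moment bounds. Every moment of $\|W\|_{\rm op}$ is bounded uniformly in $n$. A centered average of $n$ i.i.d. real variables with all moments finite is $O(n^{-1/2})$ in every $L^k$.

## B Definitions

**Definition B.1 (Hilbert-valued program).** A *variable* is a tuple $X=(X_i)_{i\le n}$ with entries in a separable Hilbert space. A program starts from independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries, and from an independent variable $X^0$ whose entries are i.i.d. with all moments finite. It applies finitely many operations of two kinds.

- **Pair:** $X_i=n^{-1}\sum_j\psi(Y_i,Y_j)$, where $Y$ is a tuple of earlier variables and $\psi$ is tame with respect to Fréchet derivatives. Coordinatewise maps and averages are special cases.
- **Product:** $X=WY$ or $X=W^\top Y$, where $Y$ is an earlier real-valued variable.

Hyperparameters are stored as deterministic coordinates of $X^0$. We write $|\!|\!|X|\!|\!|=(\mathbb E\,n^{-1}\sum_i\|X_i\|^2)^{1/2}$.

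**Definition B.2 (The limit).** Let $Z^{X^0}$ have the law of $X_1^0$. For a Pair, set

$$Z^X=\int\psi(Z^Y,y)\,d\mu(y),\qquad \mu=\text{the law of } Z^Y.$$

For each matrix $W$, keep two initially empty lists $(Q_\alpha)$ and $(P_\beta)$, each orthonormal in $L^2$. They are paired with independent standard Gaussians $(\xi_\alpha)$ and $(\zeta_\beta)$. Define

$$\mathsf WZ=\sum_\alpha\mathbb E[Q_\alpha Z]\,\xi_\alpha+\sum_\beta\mathbb E[\zeta_\beta Z]\,P_\beta,\qquad \mathsf W^*Z=\sum_\beta\mathbb E[P_\beta Z]\,\zeta_\beta+\sum_\alpha\mathbb E[\xi_\alpha Z]\,Q_\alpha. \tag{4}$$

To evaluate $X=WY$, first check whether $Z^Y$ lies in the span of the $Q_\alpha$. If not, append its normalized orthogonal residual to that list, together with a fresh Gaussian $\xi$. Then set $Z^X=\mathsf WZ^Y$. Products with $W^\top$ are treated symmetrically, using $(P_\beta)$ and $\mathsf W^*$.

All limit variables have finite moments of every order. Extending the lists does not change earlier products, because a new residual is orthogonal to its list and a new Gaussian is independent of the past.

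**Definition B.3 (Optimizers).** Work in normalized coordinates. The *normalized gradient* $G$ is $n\,\partial\mathcal L/\partial\theta$ for matrices and channel-indexed parameters, and $\partial\mathcal L/\partial\theta$ for shared parameters. Step $t$ subtracts $\eta c_\theta U_t$, divided by $n$ in the case of an $n\times n$ matrix.

SGD takes $U_t=G_t$, which gives the rates of Section 3.1. Adam takes, entrywise,

$$U_t=\frac{\sum_{s\le t}\beta_{ts}G_s}{(\epsilon_{\rm A}^2+\sum_{s\le t}\beta'_{ts}G_s^2)^{1/2}},$$

with fixed $\epsilon_{\rm A}>0$ and fixed weights $\beta_{ts},\beta'_{ts}\ge0$.

## C Proofs

### C.1 Centered initializations are unstable

In the test network $B_l=B$ and $C_l=C$ do not depend on $l$, and $x_l^{(i)}=u_i\Lambda_l(a^{(i)})B$, where

$$\Lambda_l(a)=F(\tau,e^a)\sum_{k=0}^{l-1}e^{-k\tau e^a},\qquad 0<\Lambda_L/L\le\Lambda_l\le\Lambda_L\le L\tau. \tag{5}$$

Each $\Lambda_l$ is nonincreasing, and $\partial_a\Lambda_L<0$ if $L\ge2$. Put $\Lambda=\Lambda_L(a^0)$, $K=\langle C,\Lambda B\rangle$ and $g=\langle v,u\rangle$. While $a$ has its initial value,

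$$f=\frac{gK}{n},\qquad \frac{\partial f}{\partial a_m^{(i)}}=\frac{v_iu_i}{n}B_mC_m\,\partial_a\Lambda_L(a_m^0). \tag{6}$$

**Proof of Theorem 2.2.** We use the original coordinates. Primes denote values after the step.

*Step 1: the initial scale.* Let $s^2=n^2\sum_m\Lambda_m^2\sigma_{B,m}^2\sigma_{C,m}^2$. Given $u$, the number $\langle C,\Lambda_l(a^0)B\rangle$ is a quadratic Gaussian polynomial. By (5), its $L^2$ norm lies between $s\|u\|^2/(Ln)$ and $s\|u\|^2/n$. By Theorem A.1, (INIT) for $y$ is equivalent to $s=\Theta(1)$.

The same theorem then gives $K=\Theta_P(1)$ and

$$R:=(n-1)\sum_m\Lambda_m^2\sigma_{B,m}^2C_m^2=\Omega_P(1),$$

because $\mathbb E[R\mid u]=(n-1)\|u\|^2s^2/n^2$.

*Step 2: the update.* Let $\nabla K=W_B^\top\Lambda C+W_C^\top\Lambda B$. Then

$$u'=u-\eta(Kv+g\nabla K),\qquad \langle u,u'\rangle=\|u\|^2-3\eta gK,$$

$$B'=W_Bu'-\frac gn\big(\eta_B\langle u,u'\rangle+\eta_{b_B}\big)\Lambda C, \tag{7}$$

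and symmetrically for $C'$.

We have $\mathbb E\|\nabla K\|^2=O(s^2)$, and $v$ is independent of $(u,\nabla K)$. So $g=O_P(\sqrt n)$ and $\langle\nabla K,v\rangle=O_P(1)$. Thus $\|\Delta u\|=O_P(\sqrt n)$ and $\langle\Delta u,v\rangle=-\eta K\|v\|^2+O_P(\sqrt n)$. This proves $\operatorname{rms}(\Delta u)=\Theta_P(1)$.

*Step 3: a coefficient that cannot cancel.* Fix $l$ and $i$, and condition on $\mathcal G=\sigma(u,v_i,B,C)$. By (6), the vector $D=\Lambda_l(a'^{(i)})$ is $\mathcal G$-measurable, and it is positive. The new output is

$$y_l'^{(i)}=u_i'K',\qquad K'=\langle C',DB'\rangle.$$

Let $u_{-i}$ be $u$ with coordinate $i$ set to zero, and let $d=u_{-i}/\|u_{-i}\|^2$. Decompose

$$W_B=\frac{Bu^\top}{\|u\|^2}+W_B^\perp,\qquad W_C=\frac{Cu^\top}{\|u\|^2}+W_C^\perp,\qquad v=gd+v^\circ.$$

Given $\mathcal G$, the objects $W_B^\perp,W_C^\perp,g,v^\circ$ are independent and Gaussian. The first two are centered, $v^\circ\perp u$, and $g\sim\mathcal N(v_iu_i,\|u_{-i}\|^2)$. By (7), $K'$ is a polynomial of degree at most six in them. Also $\Phi(g)=\mathbb E[K'\mid\mathcal G,g]$ is a polynomial of degree at most four.

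At $g=0$, equation (7) gives

$$B'=B-\eta KW_B^\perp v^\circ,$$

$$-\partial_gB'=\eta\Big(\frac{3KB}{\|u\|^2}+KW_B^\perp d+W_B^\perp W_B^{\perp\top}\Lambda C+W_B^\perp W_C^{\perp\top}\Lambda B\Big)+e_B\Lambda C,$$

where $e_B=(\eta_B\|u\|^2+\eta_{b_B})/n\ge0$. The formulas for $C'$ are symmetric.

Terms of odd degree in $W_B^\perp$ or in $W_C^\perp$ have mean zero, and $\mathbb E\,W_B^\perp W_B^{\perp\top}=(n-1)\operatorname{diag}(\sigma_{B,m}^2)$. Therefore $\Phi(0)=\langle C,DB\rangle$ and

$$-\partial_g\Phi(0)=\frac{6\eta K}{\|u\|^2}\Phi(0)+\sum_mD_m\Lambda_m\Big[\big(\eta(n-1)\sigma_{B,m}^2+e_{B,m}\big)C_m^2+\big(\eta(n-1)\sigma_{C,m}^2+e_{C,m}\big)B_m^2\Big]. \tag{8}$$

Every term in the sum is nonnegative.

Consider the $\mathcal G$-measurable event

$$n/2\le\|u_{-i}\|^2\le\|u\|^2\le2n,\qquad |v_iu_i|\le\sqrt n,\qquad |K|\le\sqrt n.$$

Its probability tends to one, uniformly in $i$. On it, $g/\sqrt n$ has conditional mean in $[-1,1]$ and variance in $[1/2,2]$. Apply Jensen's inequality, then equivalence of norms on polynomials of degree four, then (8). This gives

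$$\mathbb E[K'^2\mid\mathcal G]^{1/2}\ge c\big(|\Phi(0)|+\sqrt n\,|\partial_g\Phi(0)|\big)\ge c'\sqrt n\,(n-1)\sum_mD_m\Lambda_m\sigma_{B,m}^2C_m^2, \tag{9}$$

where $c'>0$ depends only on $\eta$.

*Step 4: the update of $a$ cannot remove the growth.* Choose a sign $\varsigma$, depending only on $(B,C)$, so that the modes with $\varsigma B_mC_m\le0$ contribute at least half of $R$. Let $I=\{i:\varsigma v_iu_i>0\}$. Then $|I|$ is binomial with parameters $n$ and $1/2$.

For $i\in I$ and these modes, (6) shows that $a_m^{(i)}$ does not increase. So $D_m\ge\Lambda_m/L$ by (5), and the right side of (9) is at least $c'\sqrt nR/(2L)$.

Given $u$, the coordinate $u_i'$ is a cubic Gaussian polynomial with mean $u_i$. Its conditional $L^2$ norm is therefore at least $|u_i|$. Apply Theorem A.1 to $K'$ and to $u_i'$, and take a union bound. For every $\delta>0$ we obtain $c_\delta>0$ such that, for large $n$ and all $i$,

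$$\Pr\big(i\in I,\ |y_l'^{(i)}|\le c_\delta\sqrt n\big)\le\delta/16.$$

By Markov's inequality, more than $n/8$ such indices occur with probability at most $\delta/2$. Also $|I|\ge3n/8$ with probability tending to one. So, with probability at least $1-\delta$, at least $n/4$ coordinates of $y_l'$ exceed $c_\delta\sqrt n$ in absolute value. Since $\operatorname{rms}(y_l)=O_P(1)$, the theorem follows. ∎

### C.2 The joint limit

**Lemma C.1 (Training is a program).** *All signals in Theorem 3.2 are variables of one program whose operations depend on neither $n$ nor $N$. State size $N$ is obtained by setting the modes $m>N$ of $X^0$ to zero. This changes $X^0$ by $O(\rho_N)$ in $|\!|\!|\cdot|\!|\!|$.*

*Proof.* We first show that (1) is tame. The functions

$$\phi_1(s)=e^{-e^s},\qquad \phi_2(s)=\int_0^1\phi_1(s+\log z)\,dz$$

are bounded, with bounded derivatives of every order. By Taylor's theorem, applied uniformly in $m$, the map $(t,\alpha)\mapsto(\phi_j(t+a_m^0+\alpha_m))_m$ is tame from $\mathbb R\times\ell^2$ to $\ell^\infty$.

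Now $e^{-\tau\lambda}=\phi_1(\log\tau+a)$, and $F$ equals $\tau\phi_2(\log\tau+a)$ or $\tau$. Both softplus and its logarithm are tame. For the logarithm, note that $\operatorname{softplus}(s)\ge\log2$ for $s\ge0$, while for $s\le0$ the ratio $\operatorname{softplus}(s)/e^s$ is a smooth positive function of $e^s\in[0,1]$.

The remaining operations in (1) are sums and bounded bilinear maps, such as $\ell^\infty\times\ell^2\to\ell^2$. Tame maps are closed under composition, so (1) is a tame map between Hilbert spaces. With (2), the forward pass consists of coordinatewise maps, averages and matrix products.

For the backward pass, write $dX_i=n\,\partial\mathcal L/\partial X_i$, regarding the loss as the average of a constant variable. The three operations contribute, respectively,

$$D\psi(Y_i)^*dX_i,\qquad \frac1n\sum_jdX_j,\qquad (W^\top dX)_i$$

to $dY_i$. These are again operations of the same kinds.

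The normalized gradient is $d\theta_i$ for a channel-indexed parameter, and its average for a shared one. For a matrix, entry $(i,j)$ is a finite sum of terms $dX_i\,Y_j$. The Adam rule is tame on $\mathbb R$ and on $\ell^2$, because its reciprocal denominator is tame into $\ell^\infty$. A trained matrix therefore has entries $W_{ij}+n^{-1}\psi(Y_i,Y_j)$. Multiplying by it, or by its transpose, is a Product plus a Pair.

Let $X_i^0$ contain the hyperparameters, the initial real parameters, the profile $p$, and independent vectors $(p_m\gamma_m)_m$ with $\gamma_m$ standard Gaussian. The last of these generate the columns of $w_B$ and $w_C$. Truncation changes $X_i^0$ by $O(\rho_N)$ in $L^2$.

If mode $m$ of every $B_l$ and $C_l$ vanishes, then so do mode $m$ of $x$ and of every parameter gradient. Hence truncated modes stay zero throughout training. ∎

**Lemma C.2 (Moments).** *Let $X$ be a program variable. Let $\partial$ be any partial derivative of order $r\ge0$ in the entries of the initial matrices and in the hyperparameters. Then $\mathbb E\|\partial X_i\|^k\le C_{r,k}$. The bound is uniform in $n$, $i$, the choice of $\partial$, the truncation, and hyperparameters in a compact set.*

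*Proof.* We induct on the variables, for all $r$ and $k$ at once. The claim is clear for $X^0$. For a Pair it follows from the chain rule and the inequalities of Hölder and Minkowski.

For $X=WY$, the derivative $\partial X_i$ equals $\sum_jW_{ij}\partial Y_j$ plus at most $r$ derivatives of entries of $Y$. The latter are bounded by induction. For even $k$, Gaussian integration by parts gives

$$\mathbb E\Big(\sum_jW_{ij}\partial Y_j\Big)^k=\sum_\pi n^{-(k-|\pi|)}\sum_{\mathbf j\sim\pi}\mathbb E\Big[\Big(\prod_{b\text{ unpaired}}\frac{\partial}{\partial W_{ij_b}}\Big)\prod_{b=1}^k\partial Y_{j_b}\Big].$$

Here $\pi$ ranges over partial pairings of $\{1,\dots,k\}$, and $|\pi|$ is the number of pairs. The notation $\mathbf j\sim\pi$ means that paired indices are equal. Integration by parts is valid because, at fixed $n$, all the functions are tame.

There are $n^{k-|\pi|}$ such tuples $\mathbf j$. Each expectation is bounded by induction and Hölder's inequality. The case of $W^\top$ is identical. ∎

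For a limit variable $Z$, write $[Z]$ for the tuple of its $n$ copies. Write $O_*(b)$ for a scalar or vector whose Euclidean norm is $O(b)$ in every $L^k$.

**Lemma C.3 (Coupling).** *The limit variables have $n$ jointly i.i.d. copies, with $[Z^{X^0}]$ equal to the untruncated $X^0$, such that for every matrix and all $\alpha,\beta$,*

$$W[Q_\alpha]=[\mathsf WQ_\alpha]+O_*(1),\qquad W^\top[P_\beta]=[\mathsf W^*P_\beta]+O_*(1). \tag{10}$$

*Proof.* We build the copies in the order of Definition B.2, observing the matrices only through the products in (10). Let $\mathcal F$ be generated by $X^0$, the observations so far, and the auxiliary Gaussians used so far. All existing copies will be $\mathcal F$-measurable.

An operation that extends no list applies a deterministic function to each copy. By symmetry, it remains to treat a new element $Q$.

Let $\Pi_Q$ and $\Pi_P$ project onto the spans of the earlier $[Q_\alpha]$ and $[P_\beta]$. Put $r=\Pi_Q^\perp[Q]$. With a fresh standard Gaussian vector $\gamma$, set

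$$[\xi]=\frac{\sqrt n}{\|r\|}\Pi_P^\perp Wr+\Pi_P\gamma,$$

or $[\xi]=\gamma$ if $r=0$. By Lemma A.2, $[\xi]$ is standard Gaussian and independent of $\mathcal F$, so the copies remain i.i.d. with the correct law. It is measurable once $W[Q]$ and $\gamma$ are added to $\mathcal F$.

The empirical Gram matrix of each list is $I+O_*(n^{-1/2})$. So both are within $1/2$ of $I$ in operator norm, outside an event of probability $O(n^{-k})$ for every $k$. The error in (10) is always $O_*(\sqrt n)$, so this event contributes $O_*(1)$ by Cauchy–Schwarz. On its complement, decompose

$$W[Q]=W\Pi_Q[Q]+\Pi_P^\perp Wr+\Pi_PWr.$$

Since $\mathbb E[QQ_\alpha]=0$, we have $\Pi_Q[Q]=O_*(1)$. The first term is therefore $O_*(1)$, and $\|r\|/\sqrt n=1+O_*(n^{-1/2})$. As $\Pi_P$ has bounded rank, the second term is $[\xi]+O_*(1)$.

For the third term, the induction hypothesis and (4) give

$$\frac1n\langle[P_\beta],Wr\rangle=\frac1n\langle[\mathsf W^*P_\beta],[Q]\rangle+O_*(n^{-1/2})=\mathbb E[\zeta_\beta Q]+O_*(n^{-1/2}).$$

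Hence $\Pi_PWr=\sum_\beta\mathbb E[\zeta_\beta Q][P_\beta]+O_*(1)$. The three terms sum to $[\mathsf WQ]+O_*(1)$. ∎

**Proof of Theorem 3.2.** Part 1 follows from Lemmas C.1 and C.2.

For part 2, use Lemma C.3. Its constants do not involve $N$, because it concerns the untruncated program. We prove (3) by induction on the variables, for all $\delta$ at once. It holds for $X^0$ by Lemma C.1.

Hölder's inequality gives, for nonnegative random variables $U,E$ and $0<\delta<1$,

$$\|UE\|_{L^2}\le\|E\|_{L^2}^{1-\delta}\,\|U^{1/\delta}E\|_{L^2}^{\delta}. \tag{11}$$

So if $U$ and $E$ have bounded moments of all orders, multiplying the error $E$ by $U$ costs an arbitrarily small loss in the exponent.

For a Pair, replacing $Y$ by $[Z^Y]$ changes the $(i,j)$ summand by at most

$$U_{ij}\big(\|Y_i-Z_i^Y\|+\|Y_j-Z_j^Y\|\big).$$

Here $U_{ij}$ has bounded moments, by tameness and Lemma C.2. Apply (11) with $i$ and $j$ uniformly random. What remains is $n^{-1}\sum_j\psi(Z_i^Y,Z_j^Y)-Z_i^X$. Given copy $i$, the terms with $j\ne i$ are independent with mean $Z_i^X$. Variances add in a Hilbert space, so this remainder is $O(n^{-1/2})$ in $L^2$.

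For a Product, write

$$WY-[Z^X]=W(Y-[Z^Y])+\big(W[Z^Y]-[\mathsf WZ^Y]\big).$$

Bound the first term by (11) with $U=\|W\|_{\rm op}$. Almost surely, $Z^Y$ is a fixed linear combination of the $Q_\alpha$. So (10) bounds the second term by $O(n^{-1/2})$ in $|\!|\!|\cdot|\!|\!|$. Transposes are identical.

Finally, shared quantities are functions of averages and deterministic initial values, so their limits are deterministic. ∎

The proof applies to every program. In particular, empirical norms and inner products of variables converge, in probability and in mean, to the corresponding $L^2$ quantities of the limit.

**Proof of Corollary 4.2.** Lemma C.2 bounds $\mathbb E\int|\partial_\eta\mathcal L_{n,N}|^2d\eta$ over the interval. By Cauchy–Schwarz, the functions $\mathcal L_{n,N}$ are $1/2$-Hölder with constants $O_P(1)$. The same lemma shows that $\mathcal L_\infty=\lim\mathbb E\mathcal L_{n,N}$ is Lipschitz. Apply (3) on a finite grid and let the mesh tend to zero. The excess loss of a transferred minimizer is at most twice the sum of the two uniform errors. ∎

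### C.3 Necessity of the exponents

**Proof of Theorem 3.3.** For part 2, the effect of $\theta$ is a program variable that vanishes at $c_\theta=0$. Lemma C.2 bounds its derivative in $c_\theta$, which gives the claim.

For part 1, use normalized coordinates, truncate $p$ at $N$, and put $\nu=\|u\|^2/n$.

*Initial scales.* Let $t_B^2=s_B^2+r_B^2/n$, and define $t_C$ likewise. Given $u$, all entries of $B$ and $C$ are independent, and $B_m\sim\mathcal N(s_Bp_m,\ r_B^2p_m^2\nu/n)$.

On $\{1/2\le\nu\le2\}$, the conditional mean of $\|\Lambda B\|^2$ is $\Theta(t_B^2)$, and that of $K^2$ is $\Theta(t_B^2t_C^2)$. The upper bounds follow from (5) and Cauchy–Schwarz. For the lower bounds, keep mode 1; the cross terms have nonnegative means. The same estimates hold at every position.

By Theorem A.1, (INIT) for $x$ and $y$ forces $t_B,t_C=\Theta(1)$. Then $K$, $B_1$ and $C_1$ are $\Theta_P(1)$.

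*The variances.* The first step changes only $v$, which becomes $-Ku$. At the second step $g/n=-K\nu$. With primes denoting values after that step,

$$u'=(1+K^2)u+K\nu\,(w_B^\top\Lambda C+w_C^\top\Lambda B).$$

Given $(u,B,C)$, the component of $u'$ in $u^\perp$ is an isotropic Gaussian on that subspace. Its variance per direction is at least $K^2\nu^2\Lambda_1^2p_1^2(r_B^2C_1^2+r_C^2B_1^2)$. So $\operatorname{rms}(u')=\Omega_P(r_B+r_C)$, which forces $r_B,r_C=O(1)$.

It follows that $s_B,s_C=\Theta(1)$. Also $B=s_Bp+o_P(1)$ and $C=s_Cp+o_P(1)$ in $\ell^2$. With probability tending to one, $K$, $B_1$ and $C_1$ exceed a positive constant.

*The rate of $a$.* By (6),

$$\Delta a_1^{(i)}=c_aKu_i^2B_1C_1\,\partial_a\Lambda_L(a_1^0).$$

This forces $c_a=O(1)$. With probability tending to one it is nonpositive for all $i$, so $\Lambda_L(a_1'^{(i)})\ge\Lambda_1$.

*The remaining rates.* We have $\langle u,u'\rangle/n=1+K^2+o_P(1)$, so $\operatorname{rms}(u')=\Omega_P(1)$. Moreover,

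$$B'=s_Bp+\frac{w_Bu'}n+K\nu\Big(c_B\frac{\langle u,u'\rangle}n+c_{b_B}\Big)\Lambda C.$$

The matrices $w_Bw_B^\top/n-r_B^2\operatorname{diag}(p^2)$ and $w_Bw_C^\top/n$ are centered i.i.d. averages. Their Hilbert–Schmidt norms are $O_P(n^{-1/2})$, uniformly in $N$. Hence $w_Bu'/n=Kr_B^2p^2\Lambda C+o_P(1)$.

Put $R_B=1+c_B+c_{b_B}$. Then $B'/R_B$ is within $o_P(1)$ of a nonnegative vector of bounded norm whose first entry is bounded below by a positive constant. The same holds for $C'/R_C$, where $R_C=1+c_C+c_{b_C}$.

Since $0<\Lambda_L\le L\tau$ and $\Lambda_L(a_1'^{(i)})\ge\Lambda_1$, we obtain

$$\min_i\langle C',\Lambda_L(a'^{(i)})B'\rangle\ge cR_BR_C$$

with probability tending to one. Thus $\operatorname{rms}(y_L')=\Omega_P(R_BR_C)$, which forces $R_B,R_C=O(1)$. ∎

### C.4 Non-trivial updates in every block

**Proof of Theorem 4.1.** Let $l$ range over all positions of the batch. Let $l=1,2$ be the first two positions of one sequence. Put

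$$H=\sum_l\chi_lh_l^M,\qquad H^0=\sum_l\chi_lh_l^0,\qquad z_\chi^j=\sum_l\chi_lz_l^j,$$

so that $H=H^0+\varepsilon\sum_jW_{\rm out}^jz_\chi^j$.

Let $V$ be the initial value of $v$ in case (a), and of $H$ in case (b). Holding $V$ fixed, define $\Psi=\langle V,H\rangle/n$. For each tensor $\theta\ne v$, let $G_\theta$ be the normalized gradient of $\Psi$ at initialization. For a feature $X$, let $J_\theta X$ be its derivative along the corresponding SGD direction: $G_\theta$, or $G_\theta/n$ for a matrix.

By the chain rule, as in Lemma C.1, the $J_\theta X$ are program variables. So is $G_\theta$ when $\theta$ is not an $n\times n$ matrix. By Lemma C.2, Taylor remainders in $\varepsilon$ and $\eta$ are bounded in $|\!|\!|\cdot|\!|\!|$, uniformly in $n$ and $N$. They therefore pass to the limit.

*Step 1: the initial limit at $\varepsilon=0$.* Fix block $k$. By (4), the limits of $W_{\rm in}\tilde h_l$ and $W_{\rm g}\tilde h_l$ are nondegenerate Gaussians. They are independent across the two matrices and across distinct tokens, and they agree for equal tokens.

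The variables $w_B,w_C,w_\tau$ are centered and independent of $u_l$. So in the limit $B_l=s_Bp$, $C_l=s_Cp$ and $\tau_l=\tau:=\operatorname{softplus}(\tau_0)$. Thus

$$y_1=\kappa_0u_1,\qquad y_2=\kappa_0u_2+\kappa_1u_1,\qquad \kappa_j=s_Bs_C\sum_mp_m^2F(\tau,\lambda_m)e^{-j\tau\lambda_m}>0. \tag{12}$$

In particular, $u_1,x_1,y_1,h_1^k$ have nonzero limits. By continuity in $\varepsilon$, (INIT) holds for small $\varepsilon$.

*Step 2: $G_a$ and $G_{\omega_0}$ have nonzero limits.* For these tensors of block $k$, we have $G_\theta=\varepsilon G_\theta^1+O(\varepsilon^2)$. Here $G_\theta^1$ is the normalized gradient of $\langle W_{\rm out}^{k\top}V,z_\chi^k\rangle/n$ at $\varepsilon=0$.

At $\varepsilon=0$, $V$ is a function of $X^0$, and it is nonzero for almost every $\chi$. By (4), $W_{\rm out}^{k\top}V$ tends to a nondegenerate centered Gaussian $\zeta$ that is independent of the forward pass.

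The gradients passing through $B_l$, $C_l$ and $W_\tau u_l$ involve averages of $\zeta$ times forward variables, so they vanish in the limit. Therefore $G_\theta^1$ tends to $\zeta\sum_l\chi_l\partial_\theta z_l^k$, where the derivative is taken within one channel.

With positive probability, all the Gaussians of Step 1 and all $\omega_j$ are positive. On this event, (12) gives $\partial_{a_1}z_2^k<0$ and $\partial_{\omega_0}z_2^k>0$. So the linear map $\chi\mapsto\sum_l\chi_l\partial_\theta z_l^k$ into $L^2$ is nonzero, and its kernel has measure zero. For $\chi$ outside the kernel and small $\varepsilon>0$, the limit of $G_\theta$ is nonzero.

*Step 3: in case (b), the gradients of $b_B,b_C,w_B,w_C$ have nonzero limits.* Perturb a bias in the direction $p$, or a weight in the direction with columns $p\,u_1^{(i)}$. Denote derivatives by dots. Then

$$\dot\Psi=\frac\varepsilon n\sum_{j\ge k}\langle H,W_{\rm out}^j\dot z_\chi^j\rangle.$$

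This computation uses no transposed matrix. By (4), the matrices $W^j_{\rm out}$ act in the limit as isometries into Gaussian spaces that are independent of each other and of $H^0$. Hence

$$\dot\Psi\longrightarrow\varepsilon^2\sum_{j\ge k}\mathbb E[z_\chi^j\dot z_\chi^j]=\varepsilon^2\Big(\mathbb E[z_\chi^k\dot z_\chi^k]\big|_{\varepsilon=0}+O(\varepsilon)\Big),$$

since $\dot z_\chi^j=0$ at $\varepsilon=0$ for $j>k$.

The leading coefficient is a quadratic form in $\chi$. By (12), at the first coordinate vector it is a positive multiple of

$$\mathbb E\big[\kappa_0(\kappa_0+1)u_1^2\operatorname{SiLU}(W_{\rm g}\tilde h_1)^2\big]>0.$$

It is therefore nonzero for almost every $\chi$. For small $\varepsilon>0$, Cauchy–Schwarz shows that the limit of $G_\theta$ is nonzero.

*Step 4: from gradients to features.* Suppose a tensor $\theta$ from Step 2 or 3 influences $\Psi$ only through the sequence of features $X$. The chain rule gives

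$$\frac1n\sum_i\Big\langle n\frac{\partial\Psi}{\partial X_i},(J_\theta X)_i\Big\rangle=\frac1n\sum_i\|(G_\theta)_i\|^2.$$

The first factor on the left has bounded moments. So $J_\theta X$ has a nonzero limit whenever $G_\theta$ does. This applies to:

- $\theta=\omega_0$ with $X=u$;
- $\theta=a$ with $X=x$, $y$ or $h^k$;
- in case (b), each tensor of Step 3 with $X=y$.

*Step 5: expansion in the learning rate.* In case (a), the initial outputs tend to zero, so the initial loss gradient tends to $\chi$. To first order in $\eta$, every step then moves $\theta$ along $-\eta c_\theta G_\theta$.

In case (b), the readout after $s$ steps is $-s\eta c_vH+O(\eta^2)$. The next step moves $\theta$ along $s\eta^2c_vc_\theta G_\theta+O(\eta^3)$.

In both cases, in $|\!|\!|\cdot|\!|\!|$,

$$\Delta X=\varkappa_t\sum_{\theta\ne v}c_\theta J_\theta X+O(\eta|\varkappa_t|)+o(1),\qquad \varkappa_t=\begin{cases}-t\eta&\text{in (a)},\\[2pt] \binom t2c_v\eta^2&\text{in (b)},\end{cases} \tag{13}$$

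for the steps in the statement. Here $o(1)$ refers to the limit in the model size. The effect of $\theta$ has the same expansion, with $X=y$ and only the term of $\theta$.

The limiting squared norm of the sum in (13) is a quadratic form in $(c_\theta)$. By Step 4 it has a positive diagonal coefficient for each of $u,x,y,h^k$. It is therefore positive for almost every $(c_\theta)$. For small $\eta>0$, the leading term of (13) dominates, both for these updates and for the effects in case (b).

Only finitely many blocks, features and steps occur, so all choices can be made simultaneously. By Theorem 3.2, the corresponding rms values converge in probability to positive constants. ∎
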